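# A weighting that improves Strassen's law for the least squares estimator at every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an estimator satisfying Strassen's functional law of the iterated logarithm, such as a sample mean or the least squares estimator of a stable Gaussian autoregression. Given a strongly consistent estimate of its asymptotic variance, we correct it by an explicit data-driven weighting. At every parameter, the almost sure iterated-logarithm constant of the new estimator is no larger for any monotone continuous loss of the error path. It is strictly smaller for every cumulative loss with positive derivative.

For an efficient estimator of a real parameter in a smooth model, this single correction improves every convex loss that can be improved on a set of positive Lebesgue measure. In these models we also find the optimal constants, up to null sets of parameters, for a range of cumulative power losses. For the Cesàro mean of the $r$-th power of the normalized error, the optimal constant is $2/(r+2)$ when $1\le r\le4$. For the drift of a Brownian motion this formula fails for every $r>4$.

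## 1. Introduction

This paper asks whether the almost sure accuracy of the least squares estimator can be improved, and by how much. The basic example is the stable Gaussian autoregression
$$X_t=\theta\int_0^tX_s\,ds+\sigma B_t,\qquad \theta<0. \tag{1}$$
Its Fisher information is $I=1/(2|\theta|)$. The least squares estimator, which is also the maximum likelihood estimator, is
$$\hat\theta_t=\zeta_t^{-1}\int_0^tX_s\,dX_s,\qquad \zeta_t=\int_0^tX_s^2\,ds .$$
Throughout, we put
$$LL(t)=\log\log\max(t,e^e),\qquad a_t=\sqrt{2LL(t)/t}.$$

Chaabane and Fathallah [2] study the path of $\hat\theta$ through the law of the iterated logarithm (LIL), the almost sure central limit theorem (ASCLT) and the quadratic strong law (QSL). They accelerate the last two by giving more weight to recent observations. This slows the estimator itself, and they average it to recover the order $a_t$.

Earlier work suggests that matching $\hat\theta$ is the most one can hope for. Classical superefficiency occurs only on negligible sets of parameters (see [12]). The same is true for cumulative logarithmic loss [10, 1]. The order $a_t$ is necessary for time-uniform guarantees [5, 4]. Maximum likelihood also has optimality properties for the last time, and the number of times, that the error exceeds a small level [9].

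We show that weighting nevertheless does better than $\hat\theta$, at every parameter. Put $\Delta_t=\hat\theta_t-\hat\theta_{t/2}$ and
$$\theta^\sharp_t=\hat\theta_t+w_t\Delta_t,\qquad w_t=\frac{\hat I_t^{1/2}\,|\Delta_t|}{4a_t}, \tag{2}$$
where $\hat I_t$ is a strongly consistent estimator of $I$. For a sample mean, this gives weight $1-w_t$ to the first half of the sample and $1+w_t$ to the second half. In model (1) our results are as follows.

∗ For every monotone continuous loss of the error path, the iterated-logarithm constant of $\theta^\sharp$ is at most that of $\hat\theta$. It is strictly smaller for the power means and the frequencies of large errors computed by Strassen [11]. The CLT, LIL, ASCLT and QSL are unchanged.

∗ If $\theta^\sharp$ does not improve a given convex loss, no estimator improves it on a set of positive measure.

∗ The best constants can be computed for a range of cumulative losses. For example,
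$$\limsup_{t\to\infty}\frac{\sqrt I}{\sqrt{2t\,LL(t)}}\int_0^t|T_s-\theta|\,ds$$
equals $\sqrt2$ for $T=\hat\theta$. Weighted estimators bring it arbitrarily close to $1$ at every $\theta$. For any estimator it is at least $1$ at almost every $\theta$.

The domination uses nothing about $\hat\theta$ beyond Strassen's law, and it holds in any normed space. The other two results hold for efficient estimators in smooth one-parameter models. All these comparisons concern almost sure upper limits. No gain in mean squared error is claimed.

The closest earlier idea comes from robust filtering. Hassibi, Sayed and Kailath [8] and Hassibi and Kailath [7] showed that least squares does not minimize the worst-case quadratic gain against deterministic disturbances of finite energy. Strassen's theorem turns our question into a worst-case problem of this kind. Here, however, one rule must serve all horizons, the losses need not be quadratic, and (2) must serve all losses at once. On the statistical side, Fischer and Glynn [6] study a related Cesàro average, the proportion of time that the usual confidence interval covers the parameter.

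Section 2 contains the statements and Section 3 four lemmas. The theorems are proved in Section 4 and the lemmas in the appendix.

## 2. Statement of the main results

An *estimator* is an adapted process $(T_t)_{t\ge0}$ with continuous paths. Sequences are interpolated linearly, and $\mathcal F_t$ is then generated by the first $\lceil t\rceil$ observations. In (1) we replace the denominator of $\hat\theta_t$ by $\max(\zeta_t,1)$, which changes nothing for large $t$.

### 2.1 One weighting for all losses

Let $\theta$ belong to a normed space $(E,\|\cdot\|)$. Let $H\subset E$ be a separable Hilbert space whose unit ball is compact in $E$. For absolutely continuous $F:[0,1]\to H$ with $F(0)=0$, put $\mathcal J(F)=\int_0^1|F'|_H^2$. Strassen's set is $K=\{F:\mathcal J(F)\le1\}$. The error path of an estimator $T$ is
$$F_t^T(x)=\frac{x\,(T_{tx}-\theta)}{a_t},\qquad 0\le x\le1 .$$
We assume that the initial estimator $\hat\theta$ satisfies Strassen's law:

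**(H1)** Almost surely, the uniform distance from $F_t^{\hat\theta}$ to $K$ tends to $0$, and every element of $K$ is a limit point of $F_t^{\hat\theta}$ as $t\to\infty$.

This holds for means of i.i.d. vectors of $\mathbb R^d$ with finite second moments [11]. It also holds for the uniform empirical distribution function, by its approximation by a Kiefer process [3].

Let $\gamma_t$ be a continuous adapted process converging a.s. to a constant $\gamma>0$ such that
$$4\gamma\|v\|\le|v|_H\qquad(v\in H). \tag{3}$$
The general form of (2) is
$$\theta_t^\sharp=\hat\theta_t+\gamma_t\,\frac{\|\Delta_t\|}{a_t}\,\Delta_t .$$

Errors are measured by any continuous seminorm $q$ on $E$, normalized so that $\max_{|v|_H\le1}q(v)=1$. Let $\mathcal C_M$ be the set of continuous functions on $[0,1]$ with $0\le f(x)\le M\sqrt x$. A *loss* is a nondecreasing map $\Phi:\bigcup_M\mathcal C_M\to\mathbb R$ which is continuous on each $\mathcal C_M$ for the uniform norm. Its iterated-logarithm constant is
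$$\Lambda_\Phi(T)=\limsup_{t\to\infty}\Phi(q\circ F_t^T).$$

**Theorem 2.1.** *Assume (H1) and (3). The following hold for every such $q$.*

1. ***Domination.** For every loss $\Phi$, the quantities $\Lambda_\Phi(\theta^\sharp)$ and $\Lambda_\Phi(\hat\theta)$ are a.s. constant, and*
$$\Lambda_\Phi(\theta^\sharp)\le\Lambda_\Phi(\hat\theta).$$

2. ***Cumulative losses.** The inequality is strict if*
$$\Phi(f)=\int_0^1\pi(x)\,\ell\big(f(x)/\sqrt x\big)\,dx,$$
*where $\pi\ge0$, $0<\int\pi<\infty$, $\ell\in C^1[0,\infty)$ and $\ell'>0$ on $(0,\infty)$.*

3. ***Frequency of large errors.** For $0<c<1$,*
$$\limsup_{t\to\infty}\frac1t\,\mathrm{Leb}\{s\le t:\ q(\theta^\sharp_s-\theta)>c\,a_s\}<1-e^{-4(c^{-2}-1)}\quad a.s.$$
*The right side is the value of the same upper limit for $\hat\theta$.*

4. ***Classical limit theorems.** We have $\limsup q(\theta^\sharp_t-\theta)/a_t=1$ a.s., as for $\hat\theta$. Suppose that $E=\mathbb R$ and put $\xi_t=\sqrt t(\hat\theta_t-\theta)$. Each of the following properties passes from $\hat\theta$ to $\theta^\sharp$ with the same limit:*
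   - *CLT: $\xi_t$ converges in law;*
   - *ASCLT: $(\log t)^{-1}\int_1^t\delta_{\xi_s}\,ds/s$ converges weakly a.s.;*
   - *ASCLT with QSL: this convergence holds together with that of the second moments.*

The estimator $\theta^\sharp$ depends on neither $\Phi$ nor $q$. In $\mathbb R^d$ it therefore improves all nondegenerate coordinates simultaneously.

Fixed weights $\omega(s/t)$ of bounded variation cannot give assertion 1. For the drift of a Brownian motion, they multiply the LIL constant by $\|\omega\|_2/\int_0^1\omega$, which exceeds $1$ unless $\omega$ is constant.

### 2.2 Comparison with all estimators

We now consider a model $(P_\theta)_{\theta\in\Theta}$, where $\Theta$ is an open interval, together with numbers $I(\theta)>0$. We assume:

**(H2)** For every $\theta$, (H1) holds under $P_\theta$ with $E=H=\mathbb R$ and $|v|_H=\sqrt{I(\theta)}\,|v|$. A positive continuous adapted process $\hat I_t$ converges $P_\theta$-a.s. to $I(\theta)$ for every $\theta$.

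**(H3)** On $\mathcal F_t$, the law $P_\vartheta$ has a density $e^{\lambda_t(\vartheta)}$ with respect to a fixed probability $P$, and $\lambda_t$ is $C^2$. For every $\theta$ and every $J>I(\theta)$, there is $P_\theta$-a.s. a neighbourhood of $\theta$ on which $-\lambda_t''\le Jt$ for all large $t$.

Model (1) satisfies both hypotheses, with $\sigma^2$ known from the quadratic variation. Indeed, $-\lambda_t''=\zeta_t/\sigma^2\sim I(\theta)t$ a.s. Moreover, $\int_0^tX\,dB$ is a Brownian motion evaluated at time $\zeta_t$, so Strassen's theorem applies. One may take $\hat I_t=(1+\zeta_t)/(\sigma^2(1+t))$. The hypotheses also hold for maximum likelihood in regular one-parameter exponential families.

We take $q(v)=\sqrt{I(\theta)}\,|v|$ and define $\theta^\sharp$ by (2). The constants $\Lambda_\Phi(\hat\theta)$ and $\Lambda_\Phi(\theta^\sharp)$ then do not depend on $\theta$. "Almost every $\theta$" refers to Lebesgue measure.

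**Theorem 2.2.** *Assume (H2) and (H3), and let $\Phi$ be a convex loss. Exactly one of the following holds.*

1. *$\Lambda_\Phi(\theta^\sharp)<\Lambda_\Phi(\hat\theta)$ at every $\theta$.*
2. *Every estimator $T$ satisfies $\Lambda_\Phi(T)\ge\Lambda_\Phi(\hat\theta)$ $P_\theta$-a.s., for almost every $\theta$.*

Next, let $r\ge1$, and let $k\ge0$ be bounded with $0<\int_0^1k(x)x^{-r/2}dx<\infty$. Put
$$L_{k,r}(T)=\limsup_{t\to\infty}\frac{I(\theta)^{r/2}}{t\,a_t^{\,r}}\int_0^tk(s/t)\,|T_s-\theta|^r\,ds .$$
This is $\Lambda_\Phi(T)$ for the convex loss $\Phi(f)=\int_0^1k(x)(f(x)/x)^r\,dx$.

**Theorem 2.3.** *Assume (H2) and (H3).*

1. ***Lower bound.** Every estimator satisfies $L_{k,r}(T)\ge\int_0^1k$ $P_\theta$-a.s., for almost every $\theta$.*

2. ***Sharpness.** Suppose that either*
   - *(i) $1\le r\le2$ and $k$ is nondecreasing, or*
   - *(ii) $k(x)=x^p$ and $2<r\le p+2$.*

   *Then for each $\varepsilon>0$ there is an estimator with $L_{k,r}(T)\le\int_0^1k+\varepsilon$ $P_\theta$-a.s., for every $\theta$.*

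3. ***Threshold.** Suppose that the observation is $Y_t=\theta t+B_t$, that $k(x)=x^p$, and that $p+2<r<2p+2$. Then there is $\varepsilon>0$ such that every estimator satisfies $L_{k,r}(T)\ge\int_0^1k+\varepsilon$ $P_\theta$-a.s., for almost every $\theta$.*

Here are three examples. The last two values for $\hat\theta$ are Strassen's [11]. The first is the norm of $\log(1/x)$ in $L^2[0,1]$.

| $k(x)$ | $r$ | constant of $\hat\theta$ | optimal constant |
|---|---|---|---|
| $1$ | $1$ | $\sqrt2$ | $1$ |
| $x$ | $1$ | $1/\sqrt3$ | $1/2$ |
| $x^2$ | $2$ | $4/\pi^2$ | $1/3$ |

Strassen's power means correspond to $p=r$, and their optimal constant is $1/(r+1)$ for every $r\ge1$. The Cesàro mean of $|\sqrt s(T_s-\theta)|^r$ corresponds to $p=r/2$, which gives the threshold $r=4$. We do not determine the optimal constant beyond the threshold.

## 3. Tools for the proofs

Let $K_1$ be the set of nonnegative absolutely continuous functions $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1f'^2\le1$. It contains the functions
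$$g_y(x)=\min(x,y)/\sqrt y,\qquad 0<y\le1 .$$
We use the following formula of Strassen [11]:
$$S(c):=\sup_{f\in K_1}\mathrm{Leb}\{x:f(x)\ge c\sqrt x\}=1-e^{-4(c^{-2}-1)},\qquad0<c\le1. \tag{4}$$

If $h(0)=0$ and $\mathcal J(h)<\infty$, then $|h'-h/v|_H^2=|h'|_H^2-(|h|_H^2/v)'$, and $|h(v)|_H^2/v\to0$ as $v\to0$. This gives the classical identity
$$\frac{|h(x)|_H^2}{x}+\int_0^x\Big|h'(v)-\frac{h(v)}v\Big|_H^2dv=\int_0^x|h'|_H^2 . \tag{5}$$

Finally, put
$$DF(x)=F(x)-2F(x/2),\qquad \Psi F(x)=F(x)+\gamma\,\frac{\|DF(x)\|}{\sqrt x}\,DF(x).$$

**Lemma 3.1.** *Assume (H1). Almost surely, there is a finite $C$ such that $\|\hat\theta_s-\theta\|+\|\theta_s^\sharp-\theta\|\le Ca_s$ for all $s>0$. If $t_n\to\infty$ and $F_{t_n}^{\hat\theta}\to F$ uniformly, then $F_{t_n}^{\theta^\sharp}\to\Psi F$ uniformly. Consequently,*
$$\Lambda_\Phi(\hat\theta)=\max_{f\in K_1}\Phi(f),\qquad\Lambda_\Phi(\theta^\sharp)=\max_{F\in K}\Phi(q\circ\Psi F).$$

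The next lemma is an auxiliary bound for a single time, in the spirit of [5, 4].

**Lemma 3.2.** *Assume (H3). Let $t_n=n^n$, and let $U_n$ be real and $\mathcal F_{t_n}$-measurable. For almost every $\theta$,*
$$\limsup_n\sqrt{I(\theta)}\,|U_n-\theta|/a_{t_n}\ge1\quad P_\theta\text{-a.s.}$$

**Lemma 3.3.** *Let $k\ge0$ be bounded and nondecreasing, with $\bar k=\int_0^1k>0$. There is a probability $\Pi$ on $(0,1]$ with $\int y^{-1/2}\Pi(dy)<\infty$ and the following property. For every $\phi\in L^2[0,1]$, the function $\psi(x)=\int\phi(xy)\Pi(dy)$ satisfies*
$$\int_0^1k\psi^2\le\bar k\int_0^1\phi^2 .$$

We write $z^{\langle a\rangle}=|z|^a\operatorname{sign}z$.

**Lemma 3.4.** *Let $r>2$. There is a continuous odd function $\varphi$, with $|\varphi(\nu)|\le|\nu|$, such that for all $|z|\le1$ and $\nu\in\mathbb R$,*
$$|z+\varphi(\nu)|^r\le|z|^r+\frac r{r-1}\Big(z^{\langle r-1\rangle}\nu+\frac{\nu^2}2\Big).$$

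## 4. Proofs of the main results

### Proof of Theorem 2.1

We first bound all weighted integrals of the error. The classical duality of the obstacle problem then turns these bounds into a pointwise majorant.

**Step 1: weighted integrals.** Let $F\in K$. Let $\mu$ be a positive measure on $(0,1]$ with
$$\iint\min(x,y)\,\mu(dx)\mu(dy)=\int_0^1\mu([v,1])^2dv=1, \tag{6}$$
and let $u$ be a Borel map from $(0,1]$ to the unit ball of $H$. Define
$$G(x)=\int\min(x,y)\,u(y)\,\mu(dy),\qquad h=F-G,$$
$$\eta=1-\mathcal J(G)=\iint\min(x,y)\big(1-\langle u(x),u(y)\rangle\big)\mu(dx)\mu(dy)\ge0 .$$
We claim that
$$\int\langle u,\Psi F\rangle\,d\mu\le1-\frac{\mathcal J(h)}{10}-\frac\eta4 . \tag{7}$$

Since $G'(v)=\int_{[v,1]}u\,d\mu$, we have
$$\int\langle u,F\rangle\,d\mu=\int_0^1\langle F',G'\rangle=\frac{\mathcal J(F)+\mathcal J(G)-\mathcal J(h)}2\le1-\frac{\mathcal J(h)}2-\frac\eta2 . \tag{8}$$

To treat the correction term, put $\kappa(x,y)=\min(x,2y)-\min(x,y)$. This kernel vanishes for $x\le y$, and $0<\kappa(x,y)\le\min(x,y)$ for $x>y$. Moreover,
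$$DG(x)=-\int\kappa(x,y)\,u(y)\,\mu(dy).$$
Set
$$m(x)=\int\kappa(x,y)\mu(dy),\qquad j(x)=\int\kappa(x,y)\big(1-\langle u(x),u(y)\rangle\big)\mu(dy),\qquad e(x)=|Dh(x)|_H .$$
By (6) and the Cauchy–Schwarz inequality, $m(x)\le\int_0^x\mu([v,1])dv\le\sqrt x$. Together with the symmetry of the integral defining $\eta$, this gives
$$0\le j(x)\le2\sqrt x,\qquad\int j\,d\mu\le\eta/2. \tag{9}$$

We have $|DF|_H\le m+e$ and $\langle u,DF\rangle\le j+e-m$. Hence, by (3),
$$\gamma\|DF\|\,\langle u,DF\rangle\le\frac14(m+e)(j+e-m)^+\le\frac14\Big(e+\frac j2\Big)^2\le\frac{e^2}3+\frac{j^2}4 . \tag{10}$$

Let $n(v)=h'(v)-h(v)/v$. Then $Dh(x)=x\int_{x/2}^xn(v)\,dv/v$, so $e(x)^2\le x\int_{x/2}^x|n|_H^2$. For $x,y\in[v,2v]$ we have $\sqrt{xy}\le\sqrt2\min(x,y)$. Thus (6) gives $\int_{[v,2v]}\sqrt x\,\mu(dx)\le2^{1/4}$. By Fubini's theorem and (5),
$$\int\frac{e(x)^2}{\sqrt x}\,\mu(dx)\le2^{1/4}\int_0^1|n|_H^2\le2^{1/4}\mathcal J(h). \tag{11}$$

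Divide (10) by $\sqrt x$ and integrate against $\mu$. By (9) and (11), the result is at most $\frac{2^{1/4}}3\mathcal J(h)+\frac\eta4$. Since $2^{1/4}/3<2/5$, adding (8) proves (7).

Suppose now that the left side of (7) equals $1$. Then $h=0$ and $\eta=0$, so $u$ is $\mu$-a.e. equal to a fixed unit vector $v_0$. It follows that $DF=-mv_0$, and the left side of (7) equals
$$1-\gamma\|v_0\|\int m(x)^2x^{-1/2}\mu(dx).$$
Thus $m=0$ $\mu$-a.e., which forces $\mu$ to be a point mass. By (6), for some $y$,
$$\mu=y^{-1/2}\delta_y,\qquad F=g_yv_0,\qquad\Psi F=\big(g_y-\gamma\|v_0\|m^2/\sqrt x\big)v_0 . \tag{12}$$
Here $m\le g_y\le\sqrt x$, and $m(x)>0$ for $x>y$.

**Step 2: a majorant in Strassen's set.** Let $F\in K$ and $f=q\circ\Psi F$. Since $q\le|\cdot|_H$ on $H$, there is a Borel map $u$ into the unit ball of $H$ with $f=\langle u,\Psi F\rangle$. For instance, take the subgradient of $q$ of least norm at $\Psi F(x)$.

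Let $f^*$ be the least nondecreasing concave majorant of $f$. As $f\le\frac54\sqrt x$, we can write
$$f^*(x)=\int\min(x,y)\,\mu_0(dy),$$
where $\mu_0([y,1])$ is the left derivative of $f^*$ at $y$. The function $f^*$ is affine on intervals where $f^*>f$, and it is constant near $1$ if $f^*(1)>f(1)$. Hence $\mu_0$ is carried by $\{f^*=f\}$.

Let $\mu_\delta$ be the restriction of $\mu_0$ to $[\delta,1]$, and put $\rho_\delta^2=\iint\min(x,y)\,d\mu_\delta\,d\mu_\delta<\infty$. If $\rho_\delta>0$, applying (7) to $\mu_\delta/\rho_\delta$ gives
$$\rho_\delta^2\le\int f^*d\mu_\delta=\int f\,d\mu_\delta\le\rho_\delta .$$
Let $\delta\to0$, and use (12) in the case of equality. We obtain the following statement.

> **(A)** The number $\rho=\big(\int_0^1(f^*)'^2\big)^{1/2}$ is at most $1$. If $\rho=1$, then $f^*=g_y$ for some $y$, and $f<g_y$ on $(y,1]$.

**Step 3: the four assertions.**

1. By (A), $f\le f^*$ and $f^*\in K_1$. Lemma 3.1 and the monotonicity of $\Phi$ give the result.

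2. Since the maximum over $K$ is attained, it suffices to show that $\Phi(f)<\max_{K_1}\Phi$ for each $F\in K$. This is clear if $\rho=0$. If $0<\rho<1$, then $f^*/\rho$ belongs to $K_1$ and is strictly larger than $f$ on $(0,1]$.

   If $\rho=1$, we show that $g_y$ is not a maximizer. Choose a smooth $h\ge0$, with compact support in $(0,1)\setminus\{y\}$, such that $\int\pi h>0$. Then $\int g_y'h'=0$, so
$$\frac{g_y+\varepsilon h}{(1+\varepsilon^2\int h'^2)^{1/2}}\in K_1\qquad(\varepsilon\ge0).$$
   The derivative of $\Phi$ along this curve at $\varepsilon=0$ is $\int\pi\,\ell'(g_y/\sqrt x)\,h/\sqrt x$, which is positive.

3. For $\hat\theta$, the upper limit equals $S(c)$, by (H1), (4) and the continuity of $S$. For $\theta^\sharp$, take a sequence of times realizing the upper limit, along which $F_t^{\hat\theta}$ converges to some $F\in K$. By Lemma 3.1, the upper limit is at most $\mathrm{Leb}\{f^*\ge c\sqrt x\}$.

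   This measure is $0$ if $\rho<c$. It is at most $S(c/\rho)<S(c)$ if $c\le\rho<1$. If $\rho=1$, it is the length of $[c^2y,\min(1,y/c^2)]$, which is at most $1-c^4$. Finally, $1-c^4<S(c)$ because $\log(1/c)<c^{-2}-1$.

4. Assertion 1 with $\Phi(f)=f(1)$ gives the upper bound in the LIL. Equality follows because $\Psi$ fixes the paths $x\mapsto xv$.

   For $E=\mathbb R$, put $Z_s=|\xi_s|+|\xi_{s/2}|$. By Lemma 3.1 there is an a.s. finite $C$ such that
$$\sqrt s\,|\theta^\sharp_s-\hat\theta_s|\le C\min\big(Z_s,\ Z_s^2/\sqrt{LL(s)}\big).$$
   Under the CLT, $Z_s$ is tight, so the right side tends to $0$ in probability. Under the ASCLT, the logarithmic empirical laws of $Z$ are a.s. tight, so it tends to $0$ in logarithmic density. If the second moments also converge, $Z^2$ is uniformly integrable under these laws. The logarithmic mean of the square of the right side then tends to $0$. ∎

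### Proof of Theorem 2.2

**Step 1: a lower bound.** Let $0<y\le y'\le1$ and $0<c<\sqrt{y/y'}$. Let $\chi:[0,1]\to[0,1]$ be continuous and vanish on $(y',1]$. We show that every estimator $T$ satisfies
$$\Lambda_\Phi(T)\ge\Phi(c\chi g_y)\quad P_\theta\text{-a.s., for almost every }\theta. \tag{13}$$

Fix a rational $\beta>0$ and put $t=t_n/y'$, where $t_n=n^n$. Consider the open set
$$O_n=\Big\{\vartheta:\ \Phi\big(x\mapsto\beta\chi(x)\,x\,|T_{tx}-\vartheta|/a_t\big)<\Phi(c\chi g_y)\Big\}.$$
It is determined by $\mathcal F_{t_n}$. If $\vartheta,\vartheta'\in O_n$, convexity and monotonicity give
$$\Phi\big(x\mapsto\beta\chi(x)\,x\,|\vartheta-\vartheta'|/(2a_t)\big)<\Phi(c\chi g_y).$$
Since $g_y(x)\le x/\sqrt y$, this forces $|\vartheta-\vartheta'|/2<ca_t/(\beta\sqrt y)$. The last quantity is equivalent to $c\sqrt{y'/y}\;a_{t_n}/\beta$.

Apply Lemma 3.2 to the midpoint $U_n$ of $O_n$, with $U_n=0$ if $O_n$ is empty. For almost every $\theta$ such that
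$$c\sqrt{y'/y}\,\sqrt{I(\theta)}<\beta\le\sqrt{I(\theta)},$$
we find that a.s. $\theta\notin O_n$ infinitely often. Every $\theta$ satisfies these inequalities for some rational $\beta$. This proves (13).

**Step 2: the alternative.** The two cases exclude each other. Suppose that the first fails. By Theorem 2.1 and Lemma 3.1, there is $F\in K$ such that $f=q\circ\Psi F$ satisfies $\Phi(f)=\Lambda$, where $\Lambda=\Lambda_\Phi(\hat\theta)$. We apply (A).

If $\rho<1$, convexity gives $\Lambda\le\Phi(f^*)\le\rho\Lambda+(1-\rho)\Phi(0)$. Thus $\Lambda\le\Phi(0)$, and the second case holds by monotonicity.

If $\rho=1$, then $f^*=g_y$. Fix $c<1$. When $y=1$, take $y'=1$ and $\chi=1$. Otherwise choose $y'\in(y,1)$ with $c<\sqrt{y/y'}$, and choose $\chi$ as in Step 1, equal to $1$ on $[0,(y+y')/2]$. By (A), there is $\alpha\in[0,1)$ with
$$f\le\alpha g_y+(1-\alpha)\chi g_y .$$
Since $\Phi(g_y)\le\Lambda$, convexity gives $\Phi(\chi g_y)\ge\Lambda$. By convexity again,
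$$\Phi(c\chi g_y)\ge(2-c)\Phi(\chi g_y)-(1-c)\Phi(2\chi g_y)\ge(2-c)\Lambda-(1-c)\Phi(2g_y).$$
Insert this in (13) and let $c\to1$ along a sequence. ∎

### Proof of Theorem 2.3

**1.** Apply (13) with $y=y'=1$ and $\chi=1$, and let $c\to1$.

**2.** We use a weighted estimator and its average, as in [2], but with polynomial weights. For $b>1$, put
$$\tilde\theta_t=b\hat\theta_t-b(b-1)\int_0^1y^{b-1}\hat\theta_{ty}\,dy,\qquad\bar\theta_t=\frac1t\int_0^t\tilde\theta_s\,ds .$$
For the drift of a Brownian motion, $\tilde\theta$ is the least squares estimator with weight $s^{b-1}$.

We multiply all errors by $\sqrt{I(\theta)}$. Any sequence of times tending to infinity has a subsequence along which the error path of $\hat\theta$ converges to some $F$ with $\int F'^2\le1$. We work along such a subsequence. By Lemma 3.1, all the normalized errors below are bounded by $C/\sqrt x$, so limits may be taken under the integrals.

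Integration by parts shows that $\sqrt{I(\theta)}(\tilde\theta_{tx}-\theta)/a_t$ converges to
$$\phi(x)=b\int_0^1y^{b-1}F'(xy)\,dy .$$
By Minkowski's inequality, $\|\phi\|_2\le\beta$, where $\beta=b/(b-\frac12)$.

*Case (i).* Take $T_t=\int\tilde\theta_{ty}\,\Pi(dy)$, with $\Pi$ as in Lemma 3.3. Its normalized error converges to the function $\psi$ of that lemma. By Hölder's inequality,
$$\int k|\psi|^r\le\bar k^{1-r/2}\Big(\int k\psi^2\Big)^{r/2}\le\bar k\beta^r .$$
It remains to take $b$ large.

*Case (ii).* Fix $A>\beta$ and $\delta>0$. With $\varphi$ as in Lemma 3.4, define
$$\nu_t=\frac{\hat I_t^{1/2}(\tilde\theta_t-\bar\theta_t)}{a_t},\qquad\mathcal E_t=\int_0^1y^{\delta-1}\nu_{ty}^2\,dy,\qquad R_t=\sqrt{A^2-\min(\mathcal E_t,\beta^2)},$$
$$T_t=\bar\theta_t+\frac{r-1}{p+1}\,\frac{a_t}{\hat I_t^{1/2}}\,R_t\,\varphi(\nu_t/R_t).$$

Put $g(x)=x^{-1}\int_0^x\phi$ and $n=\phi-g=xg'$. Then $\nu_{tx}$ and $\mathcal E_{tx}$ converge to
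$$\nu(x)=\sqrt x\,n(x),\qquad\mathcal E(x)=\int_0^x(y/x)^\delta n(y)^2dy .$$
By (5), $xg^2+\mathcal E\le\beta^2$. Hence $R_{tx}$ converges to $R=(A^2-\mathcal E)^{1/2}$, and $z=\sqrt x\,g$ satisfies $|z|\le R$. The normalized error of $T$ converges to
$$\psi=x^{-1/2}\Big(z+\frac{r-1}{p+1}R\,\varphi(\nu/R)\Big).$$

Since $(r-1)/(p+1)\le1$, convexity and Lemma 3.4, applied to $z/R$ and $\nu/R$, give
$$x^{r/2}|\psi|^r\le|z|^r+\frac r{p+1}\Big(z^{\langle r-1\rangle}\nu+\frac12R^{r-2}\nu^2\Big).$$
Put $d=p+1-r/2>0$ and multiply by $(p+1)x^{p-r/2}$. Using $(R^2)'=-n^2+\delta\mathcal E/x$, we obtain
$$(p+1)x^p|\psi|^r\le\big(x^{p+1}|g|^r\big)'+x^d\,(A^r-R^r)'+\frac{r\delta}2\,x^{d-1}R^{r-2}\mathcal E .$$

Integrate over $(0,1]$. The first term gives $|g(1)|^r\le R(1)^r$. The second gives at most $A^r-R(1)^r$, after an integration by parts. Therefore
$$(p+1)\int_0^1x^p|\psi|^r\,dx\le A^r\Big(1+\frac{r\delta}{2d}\Big).$$
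It remains to take $b$ large, $A$ close to $\beta$ and $\delta$ small.

**3.** We begin with a deterministic statement. Put
$$\mathcal L(u,\vartheta)=(p+1)\int_0^1x^p|u(x)-\vartheta|^rdx .$$
Let $\nu,\tau,z\in(0,1)$ with $z>\nu\tau$. For a function $u$ on $[0,1-\tau]$ and $\iota=\pm1$, define
$$V_\iota(u)=\inf_{\tilde u}\ \max_\pm\ \mathcal L(\tilde u,\ \iota\nu\tau\pm z),$$
where $\tilde u$ ranges over the $L^r$ extensions of $u$ to $[0,1]$. We claim that $\nu,\tau,z$ and $v>1$ can be chosen so that
$$z^2+\nu^2\tau<1\qquad\text{and}\qquad\max\big(V_1(u),V_{-1}(u)\big)\ge v\quad\text{for all }u. \tag{14}$$

Suppose that $V_1(u)$ and $V_{-1}(u)$ are both less than $v$, and let $u_1,u_{-1}$ be extensions witnessing this. The function $U=(u_1-u_{-1})/2$ vanishes on $[0,1-\tau]$. By convexity, $\mathcal L(U,\nu\tau\pm z)<v$. Put $w=(1-\tau)^{p+1}$. The triangle inequality in the weighted $L^r$ space on $[1-\tau,1]$ gives
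$$2z\le\sum_\pm\Big(\frac{v-w(z\pm\nu\tau)^r}{1-w}\Big)^{1/r}. \tag{15}$$

Take first $v=1$ and $z^2=1-\nu^2\tau$, and let $\tau\to0$. The left side of (15) tends to $2$. The right side tends to
$$\sum_\pm\Big(1+\frac r{p+1}\Big(\pm\nu+\frac{\nu^2}2\Big)\Big)^{1/r}=2+\frac{p+2-r}{(p+1)^2}\,\nu^2+O(\nu^4).$$
Since $r>p+2$, inequality (15) fails for suitable small $\nu$ and $\tau$. It still fails after a slight increase of $v$ and a slight decrease of $z$. This proves (14).

Now give $\theta$ the prior $\mathcal N(0,1)$. Under the joint law, $M_t=Y_t/(1+t)$ has centred Gaussian increments, independent of the past observations, with
$$\operatorname{Var}(M_t-M_s)=\frac1{1+s}-\frac1{1+t}.$$
Put $t_n=n^n$ and $s_n=(1-\tau)t_n$. For large $n$, define
$$u_n(x)=\frac{T_{t_nx}-M_{s_n}}{a_{t_n}},\qquad\vartheta_n=\frac{M_{s_{n+1}}-M_{s_n}}{a_{t_n}} .$$

The functions $V_\iota$ are continuous. By (14), there is an $\mathcal F_{s_n}$-measurable sign $\iota$ such that $\mathcal L(u_n,\cdot)\ge v$ at one of the two points $\iota\nu\tau\pm z$. By convexity, $\mathcal L(u_n,\cdot)\ge v$ on one of the half-lines
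$$(-\infty,\ \iota\nu\tau-z],\qquad[\iota\nu\tau+z,\ \infty).$$
This half-line is known at time $t_n$.

Choose $\eta>0$ with $\nu^2\tau+(z+\eta)^2<1$. Given $\mathcal F_{s_n}$, the event
$$\big|(M_{t_n}-M_{s_n})/a_{t_n}-\iota\nu\tau\big|\le\eta$$
has probability at least $(\log t_n)^{-\nu^2\tau-o(1)}$. On this event, and given $\mathcal F_{t_n}$, the variable $\vartheta_n$ falls in the half-line with probability at least $(\log t_n)^{-(z+\eta)^2-o(1)}$. Both $o(1)$ terms are deterministic, and the product of the two bounds is not summable.

By Lévy's conditional Borel–Cantelli lemma, $\mathcal L(u_n,\vartheta_n)\ge v$ infinitely often. Finally, $M_{s_{n+1}}-\theta=o(a_{t_n})$ by the LIL, and $\mathcal L^{1/r}$ is $1$-Lipschitz in $\vartheta$. Hence $L_{k,r}(T)\ge v/(p+1)$ a.s. under the joint law. Fubini's theorem completes the proof. ∎

## 5. Appendix

### Proof of Lemma 3.1

Hypothesis (H1) at $x=1$ and the continuity of the paths give $\|\hat\theta_s-\theta\|\le Ca_s$. Hence $\|\Delta_s\|/a_s$ is bounded, and a bound of the same form holds for $\theta^\sharp$. Since $a_{tx}\le a_t/\sqrt x$, both error paths are bounded by $C\sqrt x$.

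Writing $F_t=F_t^{\hat\theta}$, we have
$$F_t^{\theta^\sharp}(x)=F_t(x)+\frac{\gamma_{tx}\,a_t}{\sqrt x\,a_{tx}}\cdot\frac{\|DF_t(x)\|}{\sqrt x}\,DF_t(x).$$
The first factor of the last term tends to $\gamma$, uniformly on each interval $[\delta,1]$. The bound $C\sqrt x$ controls $[0,\delta]$. This proves the uniform convergence.

Since $K$ is compact, the two constants are the maxima over $K$ of $\Phi(q\circ F)$ and of $\Phi(q\circ\Psi F)$. Finally, $\{q\circ F:F\in K\}=K_1$. One inclusion follows from $q\le|\cdot|_H$. For the other, take $F=fv$ with $q(v)=|v|_H=1$. ∎

### Proof of Lemma 3.2

Write $a_n$ for $a_{t_n}$, so that $a_{n+1}/a_n\to0$. Fix rationals $0<c_0<c_1<c_2$ and $J>0$ with $Jc_2^2<1$. Fix also a bounded interval $\Theta_0\subset\Theta$ with rational endpoints, and a large integer $n_0$.

Call an index $i$ *regular* if the interval $\{|\vartheta-U_i|\le c_2a_i\}$ lies in $\Theta_0$ and $-\lambda_{t_i}''\le Jt_i$ on it. If $n_0,\dots,n$ are all regular, put
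$$Q_n=\{\vartheta:\ |\vartheta-U_i|\le c_0a_i+3c_2a_{n+1}\ \text{ for }n_0\le i\le n\}.$$
Otherwise put $Q_n=\emptyset$. If $n_0$ is large, $n>n_0$ and $Q_n\ne\emptyset$, the triangle inequality gives
$$Q_n\subset\{|\vartheta-U_n|\le c_1a_n\}\subset\{|\vartheta-U_n|\le c_2a_n\}\subset Q_{n-1}.$$

On the larger of the two intervals, $\lambda_{t_n}(\vartheta)+Jt_n(\vartheta-U_n)^2/2$ is convex. Hence, for $c_1a_n\le h\le c_2a_n$,
$$e^{\lambda_{t_n}(U_n+h)}+e^{\lambda_{t_n}(U_n-h)}\ge(\log t_n)^{-Jc_2^2}\max_{|\vartheta-U_n|\le c_1a_n}e^{\lambda_{t_n}(\vartheta)} .$$
Integrating in $h$, we obtain
$$\int_{Q_{n-1}}e^{\lambda_{t_n}}\ge(1+p_n)\int_{Q_n}e^{\lambda_{t_n}},\qquad p_n=\frac{c_2-c_1}{2c_1}\,(n\log n)^{-Jc_2^2}.$$
This also holds when $Q_n$ is empty.

Take expectations under $P$. The finite numbers $v_n=\int_{\Theta_0}P_\vartheta(\vartheta\in Q_n)\,d\vartheta$ satisfy $v_{n-1}\ge(1+p_n)v_n$. Since $\sum p_n=\infty$, they tend to $0$. Thus, for almost every $\theta$, the event that $\theta\in Q_n$ for all $n\ge n_0$ is $P_\theta$-null.

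Now suppose that $\limsup\sqrt{I(\theta)}|U_n-\theta|/a_n<1$. By (H3), this event then occurs a.s. for one of the countably many choices of $c_0,c_1,c_2,J,\Theta_0,n_0$. The lemma follows. ∎

### Proof of Lemma 3.3

Take $k$ left-continuous, and let $dk$ be its Stieltjes measure on $(0,1)$. The measure $\varrho(dy)=y\,dk(y)/k(1)$ has mass $1-\bar k/k(1)$, and $\int y^{-1/2}d\varrho<1$. Using multiplicative convolution, put
$$\Pi=\frac{\bar k}{k(1)}\sum_{i\ge0}\varrho^{*i}.$$
This is a probability with $\int y^{-1/2}d\Pi<\infty$. By Minkowski's inequality, $\psi\in L^2$. By construction,
$$\bar k\,\phi(x)=k(1)\psi(x)-\int\psi(xy)\,y\,dk(y).$$

Multiply by $\psi(x)$ and integrate. Since $2y\int_0^1\psi(xy)\psi(x)\,dx\le\int_0^y\psi^2+y\int_0^1\psi^2$, we obtain
$$\bar k\int\phi\psi\ge\int\psi(x)^2\Big[k(1)-\frac{k(1)-k(x)}2-\frac{k(1)-\bar k}2\Big]dx=\frac12\int(k+\bar k)\psi^2 .$$
The left side is at most $\frac{\bar k}2\int(\phi^2+\psi^2)$, and the result follows. ∎

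### Proof of Lemma 3.4

For $0\le\alpha\le1$, put
$$N(\alpha)=\frac{r-1}{2r}\big[(1+\alpha)^r-(1-\alpha)^r\big].$$
We have
$$(r-1)\alpha\le N(\alpha)\le(1+\alpha)^{r-1}-1 . \tag{16}$$
The first inequality follows from $N'\ge r-1$. For the second, the difference of the two sides has derivative
$$\frac{r-1}2(1-\alpha)\big[(1+\alpha)^{r-2}-(1-\alpha)^{r-2}\big]\ge0 .$$

Let $\varphi$ be the odd function equal to $N^{-1}$ on $[0,N(1)]$ and to $1$ on $[N(1),\infty)$. By (16), $|\varphi(\nu)|\le|\nu|$ and $N(1)\ge1$. The right side of the desired inequality is nondecreasing in $\nu\ge1$. By symmetry, it therefore suffices to treat $\nu=N(\alpha)$ with $0<\alpha\le1$. We must show that
$$W(z)=\frac{r-1}r\big(|z+\alpha|^r-|z|^r\big)-z^{\langle r-1\rangle}\nu\le\frac{\nu^2}2\qquad(|z|\le1).$$

At the endpoints,
$$W(1)=W(-1)=\frac{r-1}{2r}\big[(1+\alpha)^r+(1-\alpha)^r-2\big].$$
This vanishes at $\alpha=0$. Its derivative in $\alpha$ is
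$$N'(\alpha)\tanh\big((r-1)\operatorname{artanh}\alpha\big)\le N'(\alpha)(r-1)\alpha\le N'(\alpha)N(\alpha).$$
Hence $W(\pm1)\le\nu^2/2$.

It remains to study the sign of
$$\frac{W'(z)}{r-1}=(z+\alpha)^{\langle r-1\rangle}-z^{\langle r-1\rangle}-|z|^{r-2}\nu .$$

- For $-1\le z\le-\alpha$, it is at most $|z|^{r-2}\big((r-1)\alpha-\nu\big)\le0$, by (16).
- For $z=-w$ with $0<w<\alpha$, it has the sign of $\big(\frac{\alpha-w}w\big)^{r-2}\frac{\alpha-w}{\nu-w}-1$. This expression decreases in $w$, because $\nu\ge\alpha$.
- For $0<z\le1$, it equals $z^{r-2}\big\{z[(1+\alpha/z)^{r-1}-1]-\nu\big\}$. By convexity, the expression in braces is at least $(1+\alpha)^{r-1}-1-\nu$, which is nonnegative by (16).

Thus $W$ first decreases and then increases on $[-1,1]$. Its maximum is attained at an endpoint. ∎
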